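\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ubar}{\overline{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Multi-Sender Persuasion: Tight Hardness of Best Response\\ and the Complexity of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-sender persuasion, several informed senders signal independently to one receiver. Hossain et al.\ (2024) showed that a sender's best response is NP-hard to compute within additive error $|\Omega|^{-6}$, where $\Omega$ is the state space and the receiver has many actions. We prove that it is NP-hard to tell whether the best response is worth at least $1-|\Omega|^{\eps-1}$ or at most $|\Omega|^{\eps-1}$. This holds with two senders, two actions, $|\Omega|$ signals, and state-independent $0/1$ sender utilities. A simple algorithm matches the bound up to the $\eps$ in the exponent. With two actions, even exact NP-hardness was open. The same construction shows that verifying an equilibrium is coNP-complete, which proves a conjecture of Hossain et al. Finally, finding an equilibrium was known to be PPAD-hard under specially designed tie-breaking rules. We show that under every tie-breaking rule it is NP-hard to find a constant-approximate equilibrium, and $\Sigma_2^p$-hard to decide whether an equilibrium exists.
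\end{abstract}

\section{Introduction}

In Bayesian persuasion \citep{KG11}, an informed sender commits to a randomized rule for disclosing information, and a receiver acts on what is disclosed. With one sender, the optimal rule solves a linear program \citep{DX16}. Receivers, however, often listen to several parties. A regulator who must approve or reject a drug may read both the manufacturer's trial and a study commissioned by a patient group. The manufacturer must then design a single trial that works well alongside every outcome the other study might have.

\citet{HWL24} began the computational study of such games, with senders who move simultaneously and signal independently given the state. They proved that computing a best response is NP-hard for two senders, even with additive error $|\Omega|^{-6}$. They also proved that finding a Nash equilibrium (NE) is PPAD-hard under certain tie-breaking rules. Several questions remained. The first theorem is compatible with a polynomial-time approximation scheme. Its proof needs many actions, and \citet{VT26} pose the case of two actions as an open problem. It does not show that verifying an equilibrium is hard, which \citet{HWL24} conjecture. In the second theorem the receiver is always indifferent, and all the difficulty is encoded in how ties are broken.

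Our main result determines the approximability of best response. Suppose the receiver can only approve or reject, and a sender maximizes the probability of approval. We show that it is NP-hard to distinguish instances where this probability can be made at least $1-|\Omega|^{\eps-1}$ from those where it is always at most $|\Omega|^{\eps-1}$ (Theorem~\ref{thm:br}). The signal space $\Sig$ in these instances has size $|\Omega|$, and a factor-$|\Sig|$ approximation is easy (Proposition~\ref{prop:alg}), so the exponent is optimal. With payoffs bounded by a constant, the gap is still $1-\eps$ versus $\eps$.

We then turn to equilibria. Verification is coNP-complete, and it remains hard for approximate and local equilibria (Theorem~\ref{thm:verify}). When signals are scarce, an equilibrium need not exist. We show that finding a constant-approximate equilibrium is NP-hard with three signals, even when an exact one is promised, and that deciding existence is $\Sigma_2^p$-hard in general (Theorem~\ref{thm:eq}). These last two results hold however the receiver breaks ties.

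\subsection{Additional Related Work}

Competition among senders is studied in economics by \citet{GK17}, whose senders may correlate their signals, and by \citet{RC20}, whose senders are independent and have zero-sum utilities. Our model is that of \citet{HWL24}. Its best-response problem is the same as persuading a receiver who has a private signal about the state. \citet{VT26} give a learning algorithm for that problem with two actions, whose final optimization step takes exponential time. Theorem~\ref{thm:br} shows that the underlying optimization problem is NP-hard.

The reduction of \citet{HWL24} starts from public persuasion, which \citet{DX17} proved hard using the gap between colorable graphs and graphs without large independent sets. We borrow from the latter work the idea of letting signals name color classes. Hardness within every constant factor is known when the receiver has a private \emph{type} \citep{CCMG20}, even with two actions \citep{FS22}. In those models each receiver or type has its own utility function. Here there is one utility function, so with two actions the other sender's signal can change the weight of a state but never which action that state favors. Our construction has to work within this restriction.

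\citet{DKQ16} showed that a single sender's problem becomes hard when signals are limited. Theorem~\ref{thm:br} needs no such limit. Theorem~\ref{thm:eq} does use scarce signals, and the covering problem inside its proof is in the spirit of their work.

\section{Model}

\paragraph{Preliminaries} There is a finite state space $\Omega$ with common prior $\mu_0$, a finite action set $\A$, and a finite signal space $\Sig$ with $|\Sig|\ge2$. The receiver has utility $v(\omega,a)$ and sender $j$ has utility $u_j(\omega,a)$. All our results concern two senders. Inputs are explicit tables of rational numbers.

\paragraph{Persuasion} The senders simultaneously commit to signaling policies $\pi_j:\Omega\to\Delta(\Sig)$. In state $\omega$, the receiver sees the joint signal $(s,t)$ with probability $\pi_1(s|\omega)\pi_2(t|\omega)$. It then takes an action $a^*(s,t)$ that maximizes its expected utility under the posterior. A \emph{tie-breaking rule} selects one of the maximizers, and may depend on the signals and the policies. A \emph{priority rule} selects the first maximizer in a fixed order on $\A$. The ex-ante utility of sender $j$ is
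\[
\ubar_j(\pi_1,\pi_2)=\sum_{\omega,s,t}\mu_0(\omega)\,\pi_1(s|\omega)\,\pi_2(t|\omega)\,u_j(\omega,a^*(s,t)).
\]
Given $\pi_2$, the best-response value of sender 1 is $\OPT=\sup_{\pi_1}\ubar_1(\pi_1,\pi_2)$.

\begin{definition}
A profile $(\pi_1,\pi_2)$ is an $\eps$-NE if no sender gains more than $\eps$ by changing its policy, and an NE if this holds for $\eps=0$. It is an $r$-local NE if no sender gains by a change that moves each entry of its policy by at most $r$.
\end{definition}

Our lower bounds for best response and verification use the following special case.

\begin{definition}
An \emph{approval game} has $\A=\{0,1\}$, where action $1$ is approval, and utilities
\[
u_1(\omega,a)=u_2(\omega,a)=a,\qquad v(\omega,a)=a\cdot d(\omega),\qquad d(\omega)\neq0 .
\]
A state is \emph{good} if $d(\omega)>0$ and \emph{bad} otherwise. The \emph{spread} of the game is $\rho=\max_\omega|d(\omega)|/\min_\omega|d(\omega)|$.
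\end{definition}

\section{Theoretical Results}

We treat best response first, then the verification of a given profile, and finally the computation of an equilibrium. Full proofs are in Appendix~\ref{app}.

\subsection{Best Response}

A lone sender in an approval game solves a fractional knapsack problem: it pools the good states with as much bad probability mass as the receiver will tolerate. One additional, fixed signaling policy makes the problem essentially inapproximable.

\begin{theorem}[Inapproximability of Best Response]\label{thm:br}
Fix $\eps\in(0,1/2)$ and any tie-breaking rule. Given an approval game with $|\Sig|=|\Omega|$ and a policy $\pi_2$:
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish $\OPT\ge1-|\Omega|^{\eps-1}$ from $\OPT\le|\Omega|^{\eps-1}$.
\item[(b)] It is strongly NP-hard to distinguish $\OPT\ge1-\eps$ from $\OPT\le\eps$, even if the spread is bounded by a constant that depends only on $\eps$.
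\end{enumerate}
Both statements remain true if sender 1 may use any finite number of signals.
\end{theorem}

In particular, for every $\eps>0$ it is NP-hard to compute a best response within a factor $|\Sig|^{1-\eps}$, or within additive error $1-|\Sig|^{\eps-1}$.

The proof (Appendix~\ref{app:br}) uses one good state, and one bad state for each vertex of a graph. The vertices are arranged in levels, and the receiver's loss from approval grows geometrically with the level. Sender 2 almost always names the true vertex, but occasionally names a lower neighbor. These errors have little probability, yet they are costly enough to change the receiver's decision. Sender 1 therefore gains almost nothing by pooling adjacent vertices. It cannot give every vertex its own signal either, since each signal needs a share of the good state. A coloring with few colors is nearly perfect, while a graph without large independent sets leaves sender 1 with almost nothing.

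The next result (proved in Appendix~\ref{app:alg}) shows that there is little room to strengthen the theorem.

\begin{proposition}[Approximate Best Response]\label{prop:alg}
Suppose ties are broken in favor of sender 1.
\begin{enumerate}
\item[(a)] If $u_1\ge0$ and $|\Sig|\ge|\A|$, a policy of value at least $\OPT/|\Sig|$ can be computed in polynomial time.
\item[(b)] In an approval game of spread $\rho$, one can compute in polynomial time a two-signal policy whose value $W$ satisfies $\OPT\le3(1+\log_2\rho)\,W\ln(e/W)$. The right side is read as $0$ if $W=0$.
\end{enumerate}
\end{proposition}

Part (a) gives factor $|\Sig|$ and additive error $1-1/|\Sig|$ in approval games, which matches Theorem~\ref{thm:br}(a). Part (b) shows that, unless $\mathrm P=\mathrm{NP}$, the spread must be superpolynomial in Theorem~\ref{thm:br}(a) and must grow as $\eps\to0$ in Theorem~\ref{thm:br}(b).

\subsection{Equilibrium Verification}

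To show that verification is hard, we need a policy that can be written down without solving the instance and that is \emph{exactly} optimal whenever $\OPT$ is small. The construction above contains one extra bad state for this purpose. It offers sender 1 a fixed return on each unit of the good state.

\begin{theorem}[coNP-Completeness of Verification]\label{thm:verify}
For two senders and a priority rule, deciding whether a given profile is an NE is coNP-complete. Moreover, the following hold for approval games in which ties are broken toward approval.
\begin{enumerate}
\item[(a)] For every $\eps\in(0,1/2)$, it is NP-hard to distinguish a profile where sender 1 can gain at least $1-|\Omega|^{\eps-1}$ from an exact NE.
\item[(b)] For every $r\in(0,1]$, deciding whether a profile is an $r$-local NE is coNP-hard.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:verify}. \citet{HWL24} propose local equilibria as a practical substitute for equilibria and test them by sampling. By part (b), no polynomial-time test is correct on all instances unless $\mathrm P=\mathrm{NP}$.

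\subsection{Equilibrium Computation}

Suppose the receiver has a unique optimal action in every state. If $|\Sig|\ge\min(|\Omega|,|\A|)$, two senders have an equilibrium that reveals this action \citep{HWL24}. The PPAD-hardness result of that paper drops uniqueness and uses a tailored tie-breaking rule, with only two states and four actions. We keep uniqueness and instead let states and actions outnumber the signals.

\begin{theorem}[NP- and $\Sigma_2^p$-Hardness of Equilibrium]\label{thm:eq}
Fix any tie-breaking rule. Consider two-sender games with a uniform prior, sender utilities in $[0,1]$, and a unique optimal action for the receiver in every state.
\begin{enumerate}
\item[(a)] For some constant $\eps_0>0$, it is NP-hard to distinguish games with an NE from games with no $\eps_0$-NE, and NP-hard to find an $\eps_0$-NE given that an NE exists. This holds even if $|\Sig|=3$ and $u_1+u_2=1$.
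\item[(b)] It is $\Sigma_2^p$-hard to distinguish games with an NE from games with no $|\Omega|^{-14}$-NE. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with a SAT oracle finds an $|\Omega|^{-14}$-NE whenever an NE exists.
\end{enumerate}
\end{theorem}

By contrast, every problem in PPAD can be solved with a SAT oracle. In both reductions (Appendix~\ref{app:eq}), sender 1 profits, and sender 2 suffers, when the posterior gives nearly equal weight to certain pairs of states. Sender 2 can always upset this balance by deviating. In an equilibrium, its policy must therefore leave sender 1 no profitable way of creating balance. In part (a), such a policy is a graph coloring. In part (b), it encodes an assignment to the outer variables of a quantified formula, and sender 1's deviations encode the inner variables.

\section{Discussion}

Best response in multi-sender persuasion admits essentially no approximation beyond optimizing against a single signal of the other sender, even when the receiver has only two actions. Verifying and finding equilibria are hard as well, and the latter difficulty does not come from tie-breaking. Two questions remain. We do not know the optimal additive error for approval games of a given small spread, such as $\rho=1$. And Theorem~\ref{thm:eq}(b) is only a lower bound: policies are real-valued, so equilibrium existence may lie above $\Sigma_2^p$.

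\appendix
\section{Proofs}\label{app}

Throughout, statements about the receiver's action refer only to joint signals of positive probability.

\subsection{Proof of Theorem~\ref{thm:br}}\label{app:br}

Write $\chi$ for the chromatic number of a graph and $\alpha$ for its independence number. We use two known results. The first is the gap behind the inapproximability of the chromatic number, proved by Feige and Kilian under randomized reductions and derandomized by Zuckerman.

\begin{theorem}[\citealp{FK98,Zuc07}]\label{thm:fk}
For every $\kappa\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with $\chi\le N^\kappa$ from those with $\alpha\le N^\kappa$.
\end{theorem}

\begin{theorem}[\citealp{Pet94,BOT02}]\label{thm:3col}
There are constants $D$ and $c>0$ such that, among $N$-vertex graphs of maximum degree at most $D$, it is NP-hard to distinguish $3$-colorable graphs from those in which every assignment of three colors leaves at least $cN$ monochromatic edges.
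\end{theorem}

For part (b) we amplify the second gap with the graph product of \citet{AFWZ95}. The argument is standard, and we include it for completeness.

\begin{lemma}\label{lem:bounded}
For every $\beta\in(0,1)$ there are integers $K$ and $\Delta$ such that, among $N$-vertex graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish $\chi\le K$ from $\alpha\le\beta N/K$.
\end{lemma}

\begin{proof}
Take a graph from Theorem~\ref{thm:3col} and let $H_0$ be its Cartesian product with a triangle. The vertices of $H_0$ are pairs $(x,a)$ with $a\in\mathbb Z_3$. Two of them are adjacent if they agree in one coordinate and are adjacent in the other. A proper $3$-coloring $f$ of the original graph gives the proper $3$-coloring $(x,a)\mapsto f(x)+a$ of $H_0$. An independent set of $H_0$ is a proper partial $3$-coloring of the original graph. In the second case of Theorem~\ref{thm:3col}, it must leave at least a fraction $c'=c/D$ of the vertices uncolored, so its density in $H_0$ is at most $(1-c')/3$.

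Construct a regular expander of constant degree $D'$ on the vertices of $H_0$, whose walk matrix $T$ has all nontrivial eigenvalues at most $c'/6$ in absolute value \citep[Chapter 21]{AB09}. The vertices of $H$ are the walks $(x_1,\dots,x_r)$ in the expander. Two walks are adjacent if, for some $i$, their $i$th vertices are adjacent in $H_0$. Then $H$ has maximum degree at most $\Delta=r(D+2)(D')^{r-1}$. In the first case it is colorable with $K=3^r$ colors.

In the second case, an independent set of $H$ projects in coordinate $i$ to an independent set of $H_0$. Let $P_i$ be the diagonal indicator matrix of that projection. Splitting $T$ into its uniform part and the remainder gives
\[
\|P_{i+1}TP_i\|\le\frac{1-c'}{3}+\frac{c'}6=\frac{1-c'/2}{3}.
\]
The fraction of walks that lie in all $r$ projections is at most the product of these $r-1$ norms. Hence $K\alpha(H)/|V(H)|\le3(1-c'/2)^{r-1}$, which is at most $\beta$ for a large constant $r$.
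\end{proof}

\subsubsection{The Construction}

Let $H$ be a graph on $V=\{1,\dots,N\}$ with maximum degree at most $\Delta$. Let $K\le N$ be a positive integer and let $\theta\in(0,1/6)$ be rational. Greedily compute a proper coloring $\ell:V\to\{1,\dots,\Delta+1\}$, and call $\ell(i)$ the \emph{level} of $i$. Write $i\succ j$ if $i$ and $j$ are adjacent and $\ell(i)>\ell(j)$. Set
\[
R=\Big\lceil\frac{4K(\Delta+1)}{\theta}\Big\rceil,\quad m=\frac{1-2\theta}{N},\quad G_0=\theta,\quad G_j=2KmR^{\ell(j)}\ \ (j\in V),\quad G=\sum_{t=0}^NG_t .
\]
The approval game and the policy $\pi_2$ are as follows.
\begin{itemize}
\item The states are $\Omega=\{g,0\}\cup V$ and the signals are $\Sig=\{0,1,\dots,N+1\}$.
\item The prior is $\mu_0(g)=\mu_0(0)=\theta$ and $\mu_0(i)=m$ for $i\in V$.
\item The receiver's payoffs from approval are $d(g)=G/\theta$, $d(0)=-1$, and $d(i)=-R^{\ell(i)}$ for $i\in V$.
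\item In state $g$, sender 2 sends each $t\in\{0,\dots,N\}$ with probability $G_t/G$. In state $0$ it sends $0$.
\item In state $i\in V$, sender 2 sends $0$ with probability $1/R$, each $j\prec i$ with probability $1/R$, and $i$ with the remaining probability $p_i$.
\end{itemize}
Note that $p_i\ge1-(\Delta+1)/R\ge1-\theta$. Also $1\le d(g)\le1+2KR^{\Delta+1}/\theta\le R^{\Delta+2}$, so the spread is at most $R^{\Delta+2}$.

\subsubsection{The Receiver's Decisions}

Fix a policy $\pi_1$ and one of its signals $s$. Write $\gamma=\pi_1(s|g)$, and $y_i=\pi_1(s|i)$ for $i\in\{0\}\cup V$. The receiver's gain from approving at $(s,t)$, multiplied by the probability of $(s,t)$, is $\sum_\omega\mu_0(\omega)\pi_1(s|\omega)\pi_2(t|\omega)d(\omega)$. This equals
\begin{align}
&\theta\gamma-\theta y_0-m\sum_{i\in V}R^{\ell(i)-1}y_i &&\text{for } t=0,\label{eq:zero}\\
&mR^{\ell(j)}\Big(2K\gamma-p_jy_j-\sum_{i\succ j}R^{\ell(i)-\ell(j)-1}y_i\Big) &&\text{for } t=j\in V.\label{eq:vertex}
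\end{align}
The receiver approves if this quantity is positive and rejects if it is negative. Every power of $R$ in these expressions is at least $1$.

\begin{claim}\label{cl:complete}
If $\chi(H)\le K$, some policy $\pi_1^*$ that uses only the signals $1,\dots,K$ has value at least $1-3\theta$.
\end{claim}

\begin{proof}
Fix a proper $K$-coloring. Send the color of $i$ in state $i\in V$, and a uniformly random color in states $g$ and $0$. If $j$ has color $s$, then for the signal $s$ we have $\gamma=1/K$, $y_j=1$, and $y_i=0$ for every neighbor $i$ of $j$. The parenthesis in \eqref{eq:vertex} equals $2-p_j>0$, so the receiver approves at $(s,j)$. The value is therefore at least $m\sum_jp_j\ge(1-2\theta)(1-\theta)\ge1-3\theta$.
\end{proof}

\begin{claim}\label{cl:sound}
If $\alpha(H)\le\theta N/(4K)$, every policy of sender 1, with any number of signals, has value at most $2\theta$.
\end{claim}

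\begin{proof}
Let $B_s$ be the probability that the state is bad, sender 1 sends $s$, and the receiver approves. We show that $B_s\le\theta\gamma$, where $\gamma=\pi_1(s|g)$. Summing over $s$ and adding $\mu_0(g)=\theta$ then proves the claim.

Suppose first that the receiver approves at $(s,0)$. By \eqref{eq:zero}, $\theta y_0+m\sum_{i\in V}y_i\le\theta\gamma$. The left side is the total probability that the state is bad and $s$ is sent, so $B_s\le\theta\gamma$.

Otherwise, let $J\subseteq V$ be the set of $j$ such that the receiver approves at $(s,j)$. By \eqref{eq:vertex},
\begin{equation}\label{eq:local}
p_jy_j+\sum_{i\succ j}y_i\le2K\gamma\qquad\text{for all } j\in J.
\end{equation}
Partition $J$ into groups as follows. Pick a remaining vertex $j$ of lowest level, form a group from $j$ and its remaining neighbors, remove the group, and repeat. Since $\ell$ is a proper coloring, every other member $i$ of the group satisfies $i\succ j$. By \eqref{eq:local}, the sum of $p_iy_i$ over the group is at most $2K\gamma$. The picked vertices form an independent set, so there are at most $\alpha(H)$ groups. Thus $\sum_{j\in J}p_jy_j\le2K\gamma\,\alpha(H)$. Using \eqref{eq:local} once more, together with $m\le1/N$ and $R\ge4K/\theta$, we obtain
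\[
B_s=m\sum_{j\in J}\Big(p_jy_j+\frac1R\sum_{i\succ j}y_i\Big)\le2K\gamma\Big(\frac{\alpha(H)}N+\frac1R\Big)\le\theta\gamma.\qedhere
\]
\end{proof}

\subsubsection{Choice of Parameters}

For part (a), apply Theorem~\ref{thm:fk} with a rational $\kappa\le\eps/3$. Take $K=\lfloor N^\kappa\rfloor$, $\theta=4K^2/N$, and $\Delta=N-1$. Either $\chi(H)\le K$, or $\alpha(H)\le K=\theta N/(4K)$. For large $N$ we have $\theta<1/6$ and
\begin{equation}\label{eq:theta}
5\theta\le20N^{2\eps/3-1}\le(N+2)^{\eps-1}=|\Omega|^{\eps-1}.
\end{equation}
All numbers in the game have $O(N\log N)$ bits, so the reduction takes polynomial time. Claims~\ref{cl:complete} and~\ref{cl:sound} give the stated gap.

For part (b), take a rational $\theta\in(0,\eps/3]$ and apply Lemma~\ref{lem:bounded} with $\beta=\theta/4$. Now $K$, $\Delta$, and $R$ are constants. So the spread is bounded by a constant, and all numerators and denominators are polynomially bounded in $N$. The same two claims give the gap. \qed

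\subsection{Proof of Proposition~\ref{prop:alg}}\label{app:alg}

Write $\nu_t(\omega)=\mu_0(\omega)\pi_2(t|\omega)$.

\paragraph{Part (a)} For each $t$, solve the single-sender linear program with weights $\nu_t$. It maximizes $\sum_{\omega,a}\nu_t(\omega)\varphi(a|\omega)u_1(\omega,a)$ over $\varphi:\Omega\to\Delta(\A)$, subject to
\[
\sum_\omega\nu_t(\omega)\varphi(a|\omega)\big(v(\omega,a)-v(\omega,a')\big)\ge0\qquad\text{for all } a,a'.
\]
Let $L_t$ be its value. Given any $\pi_1$, merging the signals $s$ with the same $a^*(s,t)$ gives a feasible $\varphi$. Hence $\OPT\le\sum_tL_t$. Choose $t$ with the largest $L_t$ and use its optimal $\varphi$, with one signal per action. Since ties favor sender 1, the joint signals containing $t$ contribute at least $L_t\ge\OPT/|\Sig|$. All other contributions are nonnegative.

\paragraph{Part (b)} The argument adapts the single-price analysis of \citet{GHK05}. Scale $d$ so that $\min|d|=1$. Split the bad states into the classes $\Omega_b=\{\omega:2^{b-1}\le-d(\omega)<2^b\}$, for $1\le b\le B=1+\lfloor\log_2\rho\rfloor$. Define
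\[
G_t=\sum_{\omega\text{ good}}\nu_t(\omega)d(\omega),\qquad m_{bt}=\nu_t(\Omega_b),\qquad r_{bt}=\min\Big\{1,\frac{G_t}{2^bm_{bt}}\Big\},
\]
omitting pairs with $m_{bt}=0$. Fix any policy and any $t$, and sum the receiver's approval inequalities over the approved pairs $(s,t)$. This shows that the approved mass from $\Omega_b$ at $t$ is at most $\min\{m_{bt},G_t/2^{b-1}\}\le2m_{bt}r_{bt}$. Therefore
\[
\OPT\le\mu_0(\text{good})+2\sum_b\sum_tm_{bt}r_{bt}.
\]

Consider the two-signal policy that sends its first signal always in good states, with probability $x$ in $\Omega_b$, and never otherwise. This signal is approved together with every $t$ such that $r_{bt}\ge x$. The policy thus has value at least $xF_b(x)$, where $F_b(x)=\sum_{t:\,r_{bt}\ge x}m_{bt}$. For $x=0$ its value is $\mu_0(\text{good})$.

Output the best of these policies over all $b$ and all $x\in\{0\}\cup\{r_{bt}\}_t$, and let $W$ be its value. Rounding $x$ up to the next $r_{bt}$ shows that $F_b(x)\le\min\{1,W/x\}$ for all $x\in(0,1]$. Hence
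\[
\sum_tm_{bt}r_{bt}=\int_0^1F_b(x)\,dx\le W\ln(e/W),
\]
and $\OPT\le W+2BW\ln(e/W)\le3BW\ln(e/W)$. \qed

\subsection{Proof of Theorem~\ref{thm:verify}}\label{app:verify}

\paragraph{Membership} A certificate that a profile is not an NE consists of a sender $j$ and a map $\Sig^2\to\A\cup\{\bot\}$. The map gives the receiver's actions after the deviation, with $\bot$ marking joint signals of probability zero. Under a priority rule, the policies of sender $j$ that induce this map are described by polynomially many strict and weak linear inequalities. On this set $\ubar_j$ is linear. Linear programming therefore decides whether the set contains a profitable deviation.

\paragraph{Hardness} Use the game and the policy $\pi_2$ from the proof of Theorem~\ref{thm:br}(a). Let $\pi_1^\circ$ send the signal $0$ in states $g$ and $0$, and the signal $N+1$ in all other states. For the signal $0$, expression \eqref{eq:zero} is zero and \eqref{eq:vertex} is positive, so the receiver always approves. After the signal $N+1$ the receiver rejects, whatever policy sender 2 uses. Both senders therefore get exactly $2\theta$ at $(\pi_1^\circ,\pi_2)$, and sender 2 has no profitable deviation.

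If $\alpha(H)\le K$, Claim~\ref{cl:sound} shows that sender 1 has none either, so the profile is an NE. If $\chi(H)\le K$, sender 1 gains at least $1-5\theta$ by switching to the policy $\pi_1^*$ of Claim~\ref{cl:complete}. With \eqref{eq:theta}, this proves part (a) and coNP-hardness.

For part (b), the profile is an $r$-local NE whenever it is an NE. If $\chi(H)\le K$, consider $(1-r)\pi_1^\circ+r\pi_1^*$, which differs from $\pi_1^\circ$ by at most $r$ in each entry. The policies $\pi_1^\circ$ and $\pi_1^*$ use disjoint signals, so mixing them changes no posterior. The mixture therefore gains at least $r(1-5\theta)>0$. \qed

\subsection{Proof of Theorem~\ref{thm:eq}}\label{app:eq}

\subsubsection{Creating and Destroying Balance}

Let the prior be uniform on $M=|\Omega|$ states, and put $\tau=1/(10|\Sig|M^2)$. Two distinct states are \emph{balanced} in a posterior if both have positive probability and the larger probability is at most $1+\tau$ times the smaller.

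\begin{lemma}\label{lem:destroy}
For every $\pi_1$ there is a two-signal policy $\pi_2$ under which no posterior has a balanced pair.
\end{lemma}

\begin{proof}
Draw the numbers $\pi_2(1|\omega)$ independently and uniformly from $[1/3,2/3]$, and let $\pi_2(2|\omega)=1-\pi_2(1|\omega)$. Fix $s\in\Sig$, $t\in\{1,2\}$, and two states $\omega,\omega'$ in which $s$ has positive probability. Given $\pi_2(t|\omega')$, the pair is balanced at $(s,t)$ only if $\pi_2(t|\omega)$ lies in a certain interval $[x,(1+\tau)^2x]$. Since $(1+\tau)^2\le1+3\tau$, this interval meets $[1/3,2/3]$ in length at most $2\tau$. The event thus has probability at most $6\tau$. There are at most $|\Sig|M^2$ such events, and $6\tau|\Sig|M^2<1$.
\end{proof}

Sender 1, in turn, can create balance whenever sender 2 fails to separate two states. Define the \emph{overlap}
\[
o_t(\omega,\omega')=\min\{\pi_2(t|\omega),\pi_2(t|\omega')\}.
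\]
If $o=o_t(\omega,\omega')>0$, sender 1 \emph{pools $\omega$ and $\omega'$ at $(s,t)$} by sending $s$ with probability $o/\pi_2(t|\omega)$ in state $\omega$ and $o/\pi_2(t|\omega')$ in state $\omega'$. Each of the two states then contributes probability exactly $o/M$ to the joint signal $(s,t)$.

\subsubsection{Part (a)}

Take a graph $(\Omega,E)$ on $M$ vertices from Theorem~\ref{thm:3col}, and let $\Sig=\{1,2,3\}$. Greedily partition $E$ into at most $2D$ nonempty matchings. Put $\eta=\tau/(4M)$. For each matching $F$, the receiver chooses one of the following options:
\begin{itemize}
\item a \emph{flag}, which pays $\eta$;
\item an ordered pair $(x,y)$ with $\{x,y\}\in F$, which pays $\one[\omega=x]-\one[\omega=y]$;
\item an option that pays $1$ if $\omega$ is not matched by $F$, and $0$ otherwise.
\end{itemize}
An action is a tuple of options, one per matching, and its utility is the sum of their payoffs. There are polynomially many actions because $D$ is constant. In each state exactly one option per matching pays $1$, so the optimal action is unique. Let $u_1=1$ if some flag is chosen and $u_1=0$ otherwise, and let $u_2=1-u_1$.

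Suppose the flag of $F$ is optimal at a posterior $p$. Then the unmatched vertices have total probability at most $\eta$, and $|p(x)-p(y)|\le\eta$ on every edge of $F$. Some edge of $F$ therefore has $p(x)+p(y)\ge1/M$. Both of its endpoints have probability at least $1/(4M)$, so their ratio is at most $1+4M\eta=1+\tau$. Thus \emph{a flag is chosen only if the endpoints of some edge are balanced.}

If the graph is $3$-colorable, let both senders announce the color of the state. No flag is chosen, whatever sender 1 does, and sender 2 has its maximum utility. This is an NE.

Now let $\eps_0=c/(8D)$, and let $(\pi_1,\pi_2)$ be an $\eps_0$-NE. By Lemma~\ref{lem:destroy}, sender 2 can obtain $1$ by deviating. Hence $\ubar_1\le\eps_0$, and no deviation of sender 1 is worth more than $2\eps_0$. Define
\[
\Phi=\sum_{\{x,y\}\in E}\ \sum_{t}o_t(x,y).
\]
Some matching $F$ and signal $t$ account for at least $\Phi/(6D)$ of this sum. If $\Phi>0$, let sender 1 pool at $(1,t)$ the endpoints of every edge of $F$ with positive overlap, and send $2$ otherwise. At $(1,t)$ the flag is the unique best option for $F$. This deviation is worth at least $\Phi/(3DM)$. Consequently $\Phi\le6DM\eps_0<cM$.

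On the other hand, color each vertex $x$ independently according to $\pi_2(\cdot|x)$. The expected number of monochromatic edges is at most $\Phi$. So in the second case of Theorem~\ref{thm:3col} every $\pi_2$ has $\Phi\ge cM$, and no $\eps_0$-NE exists. Finally, an algorithm that finds an $\eps_0$-NE whenever an NE exists would distinguish the two cases: run it and test whether its output has $\Phi<cM$. \qed

\subsubsection{Part (b)}

Let $\phi$ be a CNF formula in $x_1,\dots,x_{k-1}$ with at least one clause, and let $1\le r<k-1$. Call an assignment $\sigma$ to $x_1,\dots,x_r$ \emph{blocking} if no extension of it satisfies $\phi$. Deciding whether a blocking assignment exists is $\Sigma_2^p$-complete \citep{Sto76}. We build a game with $\Sig=\{1,\dots,k\}$.

\paragraph{States} There are three kinds of states, $M$ in total, with $M\ge\max\{k,8\}$.
\begin{itemize}
\item \emph{Literal states} $z_{i,0}$ and $z_{i,1}$ for $i\le r$.
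\item \emph{Core states}: $e_i$ for $r<i<k$, one state per clause, and two more states $b$ and $b'$.
\item \emph{Markers} $h_2,\dots,h_k$.
\end{itemize}
The \emph{bonus pair} is $\{b,b'\}$. The \emph{conflict pairs} are the following: any two markers; a core state and a marker; a literal state and a marker $h_j$ with $j\ge3$; and $\{z_{i,0},z_{i,1}\}$ for each $i\le r$.

\paragraph{Actions} The receiver chooses a \emph{cover set} $C\subseteq\Omega$ and a \emph{report} $q\in\mathbb R^\Omega$.

For $i<k$ and $a\in\{0,1\}$, the cover set $C_{i,a}$ consists of $z_{i,a}$ (or $e_i$, if $i>r$), the clauses satisfied by $x_i=a$, and all markers. One more cover set $C_*$ consists of $b$, $b'$, and all clauses. Assign to the cover sets distinct, equally spaced numbers $\xi_C\in[0,\xi]$, where $\xi=1/(8M^2)$.

Let $\one_\omega$ be the unit vector of state $\omega$, and put $\eta=\tau/8$. The allowed reports are the unit vectors, the \emph{midpoint} $(\one_\omega+\one_{\omega'})/2$ of each conflict or bonus pair, and all vectors obtained by changing one coordinate of such a midpoint by $\pm2\eta$.

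\paragraph{Utilities} With $\Lambda=8kM^3$, set
\begin{align*}
v(\omega,(C,q))&=\one[\omega\in C]+\xi_C+2q(\omega)-\|q\|_2^2,\\
u_1(\omega,(C,q))&=\one[\omega\in C]+\Lambda\cdot\one[q\text{ is a conflict midpoint}]+\tfrac1{2M}\cdot\one[q\text{ is the bonus midpoint}],\\
u_2(\omega,(C,q))&=\one[q\text{ is not a midpoint}].
\end{align*}
We rescale $u_1$ at the end. Call $\Pr[\omega\in C]$ the \emph{coverage}.

The receiver optimizes $C$ and $q$ separately. The payoff for $q$ is the quadratic scoring rule \citep{Bri50}, whose expectation at a posterior $p$ is $\|p\|_2^2-\|p-q\|_2^2$. The receiver therefore reports an allowed vector nearest to $p$. Every state lies in some cover set and the $\xi_C$ are distinct, so every state has a unique optimal action. If $p$ is a midpoint, that midpoint is reported. Conversely, if a midpoint $q$ is reported, comparing it with $q\pm2\eta\one_\omega$ gives
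\begin{equation}\label{eq:near}
|p(\omega)-q(\omega)|\le\eta\qquad\text{for all }\omega .
\end{equation}
In particular, the two states of its pair are balanced in $p$.

\begin{claim}\label{cl:yes}
If a blocking assignment $\sigma$ exists, the game has an NE.
\end{claim}

\begin{proof}
Let sender 2 send $1$ in the core states and in each $z_{i,\sigma_i}$, send $2$ in each $z_{i,1-\sigma_i}$, and send $j$ in $h_j$. This separates every conflict pair. So no conflict midpoint is reported, whatever sender 1 does.

Let sender 1 send $i$ in $z_{i,0}$, $z_{i,1}$, and $e_i$, send $1$ in the markers, and send $k$ in the states of $C_*$. Every posterior is then uniform on a subset of some cover set. Since $\xi<1/M$, the receiver covers the whole support, and the coverage is $1$. The posterior probability of $b$ is at most $1/3$, so by \eqref{eq:near} the bonus midpoint is not reported. Both senders get $1$, which is the maximum for sender 2.

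Consider a deviation by sender 1. The bonus midpoint can be reported only at joint signals $(s,1)$. Let $S^*$ be the set of $s$ for which it is. If $S^*$ is empty, the deviation is worth at most $1$. Suppose it is not empty. By \eqref{eq:near}, the states other than $b,b'$ contribute total probability at most
\[
\frac{2\eta}{1-2\eta}\cdot\frac2M\le\frac1{2M}
\]
to $S^*\times\{1\}$. At the remaining joint signals $(s,1)$, the receiver uses at most $k-1$ cover sets. No cover set contains two of the $k-1$ states $z_{1,\sigma_1},\dots,z_{r,\sigma_r},e_{r+1},\dots,e_{k-1}$. If the sets used cover all of these states, they are the sets $C_{i,\sigma'_i}$ for an extension $\sigma'$ of $\sigma$. They then miss a clause, because $\sigma$ is blocking.

In either case, these sets miss some state other than $b,b'$ in which sender 2 sends $1$. That state has probability $1/M$, of which at most $1/(2M)$ falls in $S^*\times\{1\}$. The coverage is thus at most $1-1/(2M)$. The bonus adds at most $1/(2M)$, so the deviation is not profitable.
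\end{proof}

\begin{claim}\label{cl:no}
Let $\eps=1/(8M^2(\Lambda+1))$. Every $\eps$-NE determines a blocking assignment, which can be read from $\pi_2$ in polynomial time.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:destroy}, sender 2 can obtain $1$ by deviating. In an $\eps$-NE, a midpoint is therefore reported with probability at most $\eps$, and $\ubar_1\le1+\Lambda\eps$. Hence
\begin{equation}\label{eq:cap}
\OPT\le1+(\Lambda+1)\eps=1+\frac1{8M^2}.
\end{equation}

\emph{Step 1: sender 2 nearly separates all conflict pairs.} If a conflict pair has overlap $o>0$ at $t$, sender 1 can pool it at $(1,t)$ and send $2$ otherwise. This earns at least $2\Lambda o/M$, since $u_1\ge0$. By \eqref{eq:cap}, every such overlap is at most
\[
\delta=\frac M\Lambda=\frac1{8kM^2}.
\]

\emph{Step 2: reading off an assignment.} For each of the $k$ states $b,h_2,\dots,h_k$, choose a signal that sender 2 sends there with probability at least $1/k>\delta$. These states conflict pairwise, so the chosen signals are distinct. Name them $1,2,\dots,k$, respectively. In any state that conflicts with $h_j$, the signal $j$ has probability at most $\delta$. Hence in every core state the signal $1$ has probability at least $1-k\delta$.

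For each $i\le r$, in one of the two states $z_{i,0},z_{i,1}$ the signal $2$ has probability at most $\delta$. Call that state $z_{i,\sigma_i}$. In it, the signal $1$ has probability at least $1-k\delta>\delta$. So in $z_{i,1-\sigma_i}$ the signal $1$ has probability at most $\delta$, and the signal $2$ has probability at least $1-k\delta$.

\emph{Step 3: $\sigma$ is blocking.} Suppose instead that it extends to a satisfying assignment, which we also denote by $\sigma$. Let sender 1 deviate as follows.
\begin{itemize}
\item It sends $i$ in $z_{i,0}$, $z_{i,1}$, and $e_i$, and sends $1$ in the markers.
\item In each clause state, it sends an index $i$ such that $x_i=\sigma_i$ satisfies the clause.
\item It pools $b$ and $b'$ at $(k,1)$, and sends $1$ with the remaining probability in these two states.
\end{itemize}
Since $o_1(b,b')\ge1-k\delta\ge1/2$, the bonus midpoint is reported with probability at least $1/M$.

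To bound the coverage, consider the following rule for the receiver. It chooses $C_*$ when sender 1 sends $k$. For $i<k$, it chooses $C_{i,1-\sigma_i}$ at $(i,2)$ and $C_{i,\sigma_i}$ at $(i,t)$ with $t\ne2$. By Step 2, this rule covers each state with conditional probability at least $1-k\delta$. The receiver's actual choice maximizes the expectation of $\one[\omega\in C]+\xi_C$, so the actual coverage is at least $1-k\delta-\xi$. The deviation is therefore worth at least
\[
1-k\delta-\xi+\frac1{2M^2}=1+\frac1{4M^2},
\]
which contradicts \eqref{eq:cap}.
\end{proof}

Divide $u_1$ by $\Lambda+1$, so that both sender utilities lie in $[0,1]$. Since $\Lambda+1\le9M^4$ and $M\ge8$,
\[
\frac{\eps}{\Lambda+1}\ge\frac1{648M^{10}}\ge M^{-14}.
\]
An $M^{-14}$-NE of the rescaled game is thus an $\eps$-NE of the original one. Claims~\ref{cl:yes} and~\ref{cl:no} now prove $\Sigma_2^p$-hardness.

Finally, suppose a polynomial-time algorithm with a SAT oracle finds an $M^{-14}$-NE whenever an NE exists. Run it for its time bound and extract $\sigma$ as in Step 2, rejecting if this fails. One more oracle call tests whether $\sigma$ is blocking. This decides a $\Sigma_2^p$-complete problem in $\mathrm P^{\mathrm{NP}}$. \qed

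\end{document}
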